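# A SHORT PROOF OF POLYNOMIALITY FOR PRIMAL–DUAL CONE AFFINE SCALING IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The cone affine scaling algorithm for semidefinite programming repeatedly minimizes the duality gap over a circular cone inscribed in the semidefinite cone. Berkelaar, Sturm and Zhang proved that, from a feasible start near the central path and with cone parameter $\beta=1/(2\sqrt n)$, it needs $O(\sqrt n\log(1/\epsilon))$ iterations to reduce the gap by a factor $\epsilon$. We give a short, self-contained proof of their theorem that uses neither the formula for the search direction nor matrix perturbation theory. One feasible point of the cone program certifies the decrease of the gap, and an entrywise inequality shows that all its feasible points are well centered.

AMS subject classification: 90C22, 90C51.

**Key words.** Semidefinite Programming, Cone Affine Scaling, Iteration Complexity.

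## 1 Introduction

Affine scaling methods, which originate with Dikin [3], replace the conic constraint of an optimization problem by a simpler one, adapted to the current iterate. Dikin used an inscribed ellipsoid. For linear programming, Sturm and Zhang [8] used an inscribed circular cone in the primal–dual space, and obtained an $O(\sqrt nL)$ iteration bound. Berkelaar, Sturm and Zhang [1] carried this approach over to semidefinite programming (SDP), by means of the symmetric scaling of Nesterov and Todd [5] in the V-space form of [9]. Later methods of Chua [2] and of Renegar and Sondjaja [6] attain the same order of complexity with circumscribed cones. These are different algorithms, and the only analysis of the algorithm of [1] known to us is that of its authors.

The main result of [1], Theorem 4.7, concerns an SDP of order $n$. It assumes the cone parameter $\beta=1/(2\sqrt n)$ and a strictly feasible starting pair $(X^0,Z^0)$ whose centrality measure is at most $\sqrt{2/3}\,\beta$. It states that the duality gap drops below $\epsilon$ within $O(\sqrt n\log(X^0\bullet Z^0/\epsilon))$ iterations. The proof first solves the cone program through its Karush–Kuhn–Tucker conditions. It then computes the length of the step and bounds the difference of its primal and dual parts in a scaled spectral norm. These estimates are inserted in a perturbation lemma for the V-space solution, quoted from Sturm's thesis [7], to obtain a recursion for the centrality measure.

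We show that all of these steps can be omitted. To bound the optimal value of the cone program, it suffices to exhibit one feasible point. To control centrality, it suffices to know that the new iterate lies in the cone, so no recursion arises. The reason is an inequality, Lemma 4.1, which a singular value decomposition reduces to the arithmetic–geometric mean inequality for numbers. We recover the theorem of [1], including the rate of decrease in its proof, and we allow any $\beta\le1/\sqrt{2n}$ and any initial centrality up to $\beta$.

The algorithm, the centrality measure and the orthogonality identity (8) below are taken from [1, 8]. The feasible point that we use is a V-space step towards a multiple of the identity, of the kind familiar from path following [9]. The basis used in Lemma 4.1 was introduced in quantum information theory by Fuchs and Caves [4], who used the diagonal entries of two matrices in this basis to compute their fidelity. Our argument uses the off-diagonal entries as well. No result of these papers is assumed in the proofs.

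Section 2 describes the algorithm. Section 3 bounds the new duality gap, and Section 4 establishes centrality and the iteration bound. An appendix, not needed for the main theorem, treats the remaining values $\beta<1/\sqrt n$.

Throughout, $\mathcal S^n$ is the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{tr}XY$ and Frobenius norm $\|\cdot\|_F$. We write $X\succ0$ and $X\succeq 0$ for positive definiteness and semidefiniteness, and $X\oplus Y$ for the block diagonal matrix with blocks $X$ and $Y$. Logarithms are natural.

## 2 The cone affine scaling framework

Given $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, let $\mathcal M$ be the affine space of pairs $(X,Z)\in\mathcal S^n\times\mathcal S^n$ with

$$A_j\bullet X=b_j\quad(j=1,\dots,m),\qquad C-Z\in\operatorname{span}\{A_1,\dots,A_m\}.$$

The primal–dual SDP problem is to minimize the duality gap $X\bullet Z$ over the pairs in $\mathcal M$ with $X,Z\succeq0$. A pair in $\mathcal M$ is *strictly feasible* if $X,Z\succ0$. We fix a parameter $\beta$ with $0<\beta<1/\sqrt n$.

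### 2.1 Circular cones and balls

For $Y\in\mathcal S^N$ with $\operatorname{tr}Y>0$, put

$$\sin(Y,I):=\sqrt{1-\frac{(\operatorname{tr}Y)^2}{N\|Y\|_F^2}},\qquad \sigma_Y:=\frac{\operatorname{tr}Y}{\|Y\|_F^2}.$$

Completing the square gives, for every real $\sigma$,

$$\|\sigma Y-I\|_F^2=N\sin^2(Y,I)+(\sigma-\sigma_Y)^2\|Y\|_F^2. \tag{1}$$

The algorithm uses the circular cone

$$\mathcal C:=\Big\{(\bar X,\bar Z)\in\mathcal S^n\times\mathcal S^n:\ \operatorname{tr}(\bar X\oplus\bar Z)\ge\sqrt{(2-\beta^2)n}\,\|\bar X\oplus\bar Z\|_F\Big\}.$$

We will work with the ball that generates it.

**Lemma 2.1** *A pair $(\bar X,\bar Z)$ is a nonzero element of $\mathcal C$ if and only if, for some $\sigma>0$,*

$$\|\sigma\bar X-I\|_F^2+\|\sigma\bar Z-I\|_F^2\le n\beta^2. \tag{2}$$

*In that case $\bar X,\bar Z\succ0$.*

**Proof:** Let $Y=\bar X\oplus\bar Z$. Either condition forces $\operatorname{tr}Y>0$, since otherwise the left side of (2) is at least $2n$. Membership of $\mathcal C$ then means $2n\sin^2(Y,I)\le n\beta^2$, so the equivalence follows from (1) with $N=2n$. By (2), the eigenvalues of $\sigma Y$ differ from 1 by at most $\sqrt n\beta<1$, so they are positive. □

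### 2.2 Symmetric scaling

A *scaling* of a pair $X,Z\succ0$ is an invertible matrix $L$ such that

$$L^{-1}XL^{-\mathrm T}=L^{\mathrm T}ZL=:V.$$

One example is $L=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/4}$; any choice is allowed below. We have $V\succ0$ and $V^2=L^{-1}XZL$, so $X\bullet Z=\|V\|_F^2$. The centrality measure is

$$\delta(X,Z):=\sin(V,I).$$

It depends only on the eigenvalues of $XZ$, and it does not change when they are multiplied by a common positive number. Taking $\sigma=1$ in (1), we find

$$n\,\delta(X,Z)^2\le\|V-I\|_F^2. \tag{3}$$

Now let $(X,Z)$ be strictly feasible, with scaling $L$. For any other pair $(X',Z')$ we use the coordinates

$$\bar X:=L^{-1}X'L^{-\mathrm T},\qquad\bar Z:=L^{\mathrm T}Z'L.$$

Let $\mathcal A:=\operatorname{span}\{L^{\mathrm T}A_jL: j=1,\dots,m\}$. Then $(X',Z')\in\mathcal M$ if and only if

$$\bar X=V+D_x,\qquad\bar Z=V+D_z,\qquad D_x\in\mathcal A^\perp,\quad D_z\in\mathcal A. \tag{4}$$

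Since $D_x\bullet D_z=0$, the gap of such a pair is

$$X'\bullet Z'=\bar X\bullet\bar Z=V\bullet(V+D_x+D_z)=V\bullet(\bar X+\bar Z)-\|V\|_F^2. \tag{5}$$

In particular $(\bar X,\bar Z)\ne(0,0)$, since otherwise (5) would give $0=-\|V\|_F^2$.

### 2.3 The algorithm

The *cone program* at $(X,Z)$ is

$$\min\{X'\bullet Z':\ (X',Z')\in\mathcal M,\ (\bar X,\bar Z)\in\mathcal C\}. \tag{6}$$

This is program (4) of [1], where the cone is written as $\mathcal C^{2n}(\beta/\sqrt2,L^{-1}\oplus L^{\mathrm T})$. By Lemma 2.1 and the remark after (5), every feasible point of (6) satisfies (2) for some $\sigma>0$, and is a strictly feasible pair.

> **Cone Affine Scaling Algorithm** [1]
>
> **Input:** a strictly feasible pair $(X^0,Z^0)$, the parameter $\beta$, and $\epsilon>0$.
>
> For $i=0,1,\dots$: if $X^i\bullet Z^i<\epsilon$, stop. Otherwise compute a scaling of $(X^i,Z^i)$, and let $(X^{i+1},Z^{i+1})$ be an optimal solution of the cone program at $(X^i,Z^i)$.

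A closed formula for this solution is derived in [1, Section 3]. It is what makes an iteration easy to carry out, but we will not need it to count the iterations.

## 3 Reduction of the duality gap

We compare the optimal solution of (6) with the feasible point for which $V+D_x+D_z$ is a suitable multiple of the identity.

**Lemma 3.1** *Let $(X,Z)$ be strictly feasible with $\delta:=\delta(X,Z)\le\beta$, and put $\tau:=\sqrt{(\beta^2-\delta^2)/2}$. Then (6) has an optimal solution, and its optimal value is at most*

$$\frac{1-\tau}{1+\tau}\,X\bullet Z. \tag{7}$$

**Proof:** Let $\sigma:=(1+\tau)\sigma_V$. Since $\mathcal S^n=\mathcal A^\perp+\mathcal A$, we can choose $D_x,D_z$ in (4) such that

$$\sigma(V+D_x+D_z)=(1-\tau)I.$$

Expanding the squares and using $D_x\bullet D_z=0$, we get

$$\|\sigma\bar X-I\|_F^2+\|\sigma\bar Z-I\|_F^2=\|\sigma V-I\|_F^2+\|\sigma(V+D_x+D_z)-I\|_F^2. \tag{8}$$

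The last term equals $n\tau^2$. By (1), the preceding term equals $n\delta^2+\tau^2\sigma_V^2\|V\|_F^2$, where $\sigma_V^2\|V\|_F^2=n(1-\delta^2)\le n$. Hence (8) is at most $n(\delta^2+2\tau^2)=n\beta^2$, and the point is feasible for (6) by Lemma 2.1. According to (5), its gap is

$$\frac{1-\tau}{\sigma}\operatorname{tr}V=\frac{1-\tau}{1+\tau}\|V\|_F^2,$$

which is (7).

Finally, the feasible set of (6) is closed and consists of positive definite pairs. As $V\succ0$, the last expression in (5) has bounded sublevel sets on it. The minimum is therefore attained. □

## 4 Centrality and polynomiality

To apply Lemma 3.1 repeatedly, we must keep $\delta$ below a fixed fraction of $\beta$. This will follow from the next inequality.

**Lemma 4.1** *Let $F,G\succ0$ have a scaling $K$, and let $U:=K^{-1}FK^{-\mathrm T}=K^{\mathrm T}GK$. If*

$$s:=\|F-I\|_F^2+\|G-I\|_F^2\le\tfrac12,$$

*then $\|U-I\|_F^2\le s/2$.*

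**Proof:** Take a singular value decomposition $K=Q\Sigma R^{\mathrm T}$. Replacing $F,G,U$ by $Q^{\mathrm T}FQ$, $Q^{\mathrm T}GQ$, $R^{\mathrm T}UR$ leaves their distances to $I$ unchanged. We may therefore assume that

$$F=\Sigma U\Sigma,\qquad G=\Sigma^{-1}U\Sigma^{-1}.$$

Since $\Sigma$ is diagonal, this gives

$$U_{jk}^2=F_{jk}G_{jk}\qquad\text{for all }j,k.$$

For the off-diagonal entries, we conclude that $U_{jk}^2\le(F_{jk}^2+G_{jk}^2)/2$.

For a diagonal entry, write $f=F_{jj}$, $g=G_{jj}$ and $u=U_{jj}=\sqrt{fg}$. Then

$$s_j:=(f-1)^2+(g-1)^2=(f+g-1)^2+1-2u^2. \tag{9}$$

As $s_j\le1/2$, this forces $u\ge1/2$. Hence $f+g-1\ge2u-1\ge0$, and (9) yields

$$s_j\ge(2u-1)^2+1-2u^2=2(u-1)^2. \tag{10}$$

Summing over all entries proves the lemma. □

**Lemma 4.2** *If $\beta\le1/\sqrt{2n}$, then every feasible point $(X',Z')$ of (6) satisfies $\delta(X',Z')\le\beta/\sqrt2$.*

**Proof:** Take $\sigma$ as in (2), and apply Lemma 4.1 to $F=\sigma\bar X$ and $G=\sigma\bar Z$, for which $s\le n\beta^2\le1/2$. The matrix $FG$ is similar to $\sigma^2X'Z'$. So, by (3),

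$$n\,\delta(X',Z')^2=n\,\delta(F,G)^2\le\|U-I\|_F^2\le n\beta^2/2.\qquad\square$$

The main theorem now follows by induction.

**Theorem 4.3** *Let $0<\beta\le1/\sqrt{2n}$, let $(X^0,Z^0)$ be strictly feasible with $\delta(X^0,Z^0)\le\beta$, and let $0<\epsilon\le X^0\bullet Z^0$. Then the cone affine scaling algorithm is well defined, and it returns a strictly feasible pair with $X\bullet Z<\epsilon$ after at most*

$$2+\frac1\beta\log\frac{X^0\bullet Z^0}{\epsilon}$$

*iterations. In particular, for $\beta=1/(2\sqrt n)$ and $\delta(X^0,Z^0)\le\sqrt{2/3}\,\beta$, it takes at most $2+2\sqrt n\log(X^0\bullet Z^0/\epsilon)$ iterations.*

**Proof:** Suppose that the $i$-th iterate is strictly feasible with $\delta\le\beta$. By Lemma 3.1 the next iterate exists, and its gap is no larger. It is strictly feasible, and it has $\delta\le\beta/\sqrt2$ by Lemma 4.2. Thus the algorithm is well defined, and Lemma 3.1 applies with $\tau\ge\beta/2$ at every iterate $i\ge1$. Since $(1-\tau)/(1+\tau)\le e^{-2\tau}$ for $0\le\tau<1$, we obtain

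$$X^i\bullet Z^i\le e^{-(i-1)\beta}\,X^0\bullet Z^0\qquad(i\ge1).$$

The right side is less than $\epsilon$ as soon as $i>1+\beta^{-1}\log(X^0\bullet Z^0/\epsilon)$. □

The last assertion is Theorem 4.7 of [1] with explicit constants; for $\epsilon>X^0\bullet Z^0$ the algorithm stops at once. Under those hypotheses $\tau\ge\beta/\sqrt6$ at every iterate, including the initial one. So (7) also gives the reduction factor $1-2/(1+\sqrt6/\beta)$ obtained in the proof in [1].

## 5 Concluding remarks

Lemma 4.2 makes no use of optimality. Consequently, the proof of Theorem 4.3 still applies if the cone programs are solved inexactly, provided that each new iterate is feasible for (6) and has a gap of at most (7).

Neither constant in Lemma 4.1 can be improved. Equality holds when $F=G$. For the threshold on $s$, take $F=\operatorname{diag}(f,1,\dots,1)$ and $G=\operatorname{diag}(1-f,1,\dots,1)$ with $f\in(0,1)$, $f\ne1/2$. With $u=\sqrt{f(1-f)}$ we have $s=1-2u^2$, which tends to $1/2$ as $f\to1/2$, whereas $2\|U-I\|_F^2-s=(2u-1)^2>0$. A weaker inequality survives for $s<1$, and the appendix uses it to treat wider cones.

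## A Wider cones

The algorithm is stated in [1] for all $\beta\in(0,1/\sqrt n)$, and analyzed there for $\beta\le1/(2\sqrt n)$. The following result covers the part of this interval that Theorem 4.3 leaves out.

**Theorem A.1** *Let $1/\sqrt{2n}<\beta<1/\sqrt n$ and $\omega:=\sqrt{(1-n\beta^2)/2}$. Let $(X^0,Z^0)$ be strictly feasible with $\delta(X^0,Z^0)\le\beta$, and let $0<\epsilon\le X^0\bullet Z^0$. Then the algorithm is well defined, and it returns a strictly feasible pair with $X\bullet Z<\epsilon$ after at most*

$$2+\frac{1}{\beta\sqrt{2\omega}}\log\frac{X^0\bullet Z^0}{\epsilon}$$

*iterations.*

**Proof:** Note that $0<\omega<1/2$. We repeat the proof of Lemma 4.1 under the assumption $s\le n\beta^2=1-2\omega^2$. The estimate of the off-diagonal entries is unchanged. On the diagonal, (9) gives $1-2u^2\le s_j\le1-2\omega^2$, so $u\ge\omega$. If $u\ge1/2$, then (10) still holds. If $u<1/2$, then $1-u\le1-2u^2\le s_j$, and therefore $(1-u)^2\le(1-\omega)s_j$. Since $1/2<1-\omega$, summation gives

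$$\|U-I\|_F^2\le(1-\omega)s.$$

As in Lemma 4.2, every feasible point of (6) now has $\delta^2\le(1-\omega)\beta^2$. The proof of Theorem 4.3 then goes through with $2\tau\ge\beta\sqrt{2\omega}$ at every iterate $i\ge1$. □
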